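# Monolith: The Price of Contiguous Spectrum under Planar SINR Interference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Optimus framework distributes spectrum under cumulative SINR interference within a factor 10 of the optimum, but it lets each node use arbitrarily scattered bands. We ask how much more spectrum is needed when every node must receive one contiguous block. We work in the geometric model of Optimus, with point nodes in the plane, linear power assignment, and a pathloss exponent $\alpha\ge2$. We prove that the worst-case factor is bounded for every fixed $\alpha$, whatever the network size, powers and demands, and that it grows as $\Theta(\log\alpha/\log\log\alpha)$ when $\alpha\to\infty$. For every fixed $\alpha>2$, our method, Monolith, is a polynomial-time constant-factor approximation. At the critical exponent $\alpha=2$ it builds the allocation from electrostatic equilibrium measures, and we claim no running time.

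## 1. INTRODUCTION

A radio that can tune its center frequency and bandwidth, but cannot aggregate scattered bands, needs its spectrum in one piece. An authority serving such radios faces a basic question: "how much spectrum is lost by giving every node a single block?"

Without this requirement, spectrum demand is well understood. Cao, Yang, Zhou, Zhang and Zheng [1] showed that under geometric propagation, one linear constraint per node determines the necessary spectrum to within a factor $\min\{2^\alpha+1,10\}$. Their algorithm, Optimus, relies on moving individual bands.

Contiguity creates two difficulties. First, a block fails if any one of its bands fails, so a few badly placed narrow blocks can shut out a wide one. Second, a band can be spoiled by many distant nodes, none of which is a conflict on its own. The direct remedy is to round demands to powers of two and give each size its own spectrum. This loses a factor logarithmic in the largest demand. We know of no earlier bound that is independent of the instance.

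We present *Monolith* and determine the loss up to an absolute constant. For point nodes in the plane with linear power assignment, we obtain the following.

- **Constant price for every exponent.** For each fixed $\alpha\ge2$, contiguity costs a constant factor. This includes $\alpha=2$, where the interference from a uniform deployment diverges.
- **Tight dependence on the exponent.** The factor is $\Theta(\log\alpha/\log\log\alpha)$ as $\alpha\to\infty$. So the uniform bound of 10 has no contiguous counterpart.
- **Efficient allocation.** For each fixed $\alpha>2$, a constant factor is achieved in polynomial time.
- **No need to know the demands.** For $2\le\alpha\le3$, Monolith learns a demand only when it has been met. If bands are read as time slots, this is a constant-competitive non-preemptive scheduler for the makespan of a batch of transmissions of unknown lengths.

**Scope of Monolith.** The Optimus constraints, tightened by the factor above, guarantee contiguous blocks, so the same utility optimizations can be run on them. Our results are worst-case theorems with large, unoptimized constants. The lower bound concerns exponents far above physical values.

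## 2. PRELIMINARIES

We use the model of [1, Section 5], treating nodes as points as in the proof of [1, Lemma 4]. Nodes occupy distinct points $p_j\in\mathbb R^2$, with powers $P_j$ and integer demands $V_j\ge1$. Under linear power assignment all nodes tolerate the same interference $I^{max}$. The *radius* of node $j$ is $r_j=(P_j/I^{max})^{1/\alpha}$. Radii are arbitrary.

**Definition 1.** An allocation gives each node $j$ a set of $V_j$ bands from $\{0,1,\dots\}$. It is **successful** if every user $i$ of a band has $\sum_j(r_j/|p_i-p_j|)^\alpha\le1$, summed over the other users of that band. It is **contiguous** if every node's set is an interval, called its block. Its **span** is one more than the largest band used.

**Definition 2.** Let $M^*$ be the least span of a successful allocation, and $M^c$ the least span of a successful contiguous one. The **price of contiguity** $\pi(\alpha)$ is the supremum of $M^c/M^*$ over all instances.

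**Definition 3.** Put
$$D_j(x)=\max\{r_j,|x-p_j|\},\qquad a_j(x)=\big(r_j/D_j(x)\big)^\alpha .$$
The **load** is $\Lambda=\max_i\sum_jV_j\,a_j(p_i)$, where the sum includes $j=i$.

The Optimus constraints for $M$ bands say exactly that $\Lambda\le M$. By Theorem 1 and Lemma 3 of [1],
$$\Lambda/10\le M^*\le\lceil\Lambda\rceil. \tag{1}$$

We often use that $D_j$ is 1-Lipschitz. Unless stated otherwise, $c$, $C$ and $O(\cdot)$ involve positive absolute constants, which may change from line to line. Logarithms are binary, running times count real arithmetic operations, and
$$\kappa(\alpha)=\frac{\log(\alpha+16)}{\log\log(\alpha+16)}.$$

## 3. A CASE FOR TWO MECHANISMS

Two examples show what a contiguous allocation has to control.

In the first, $\sqrt M$ powerful nodes of demand 1 cover the site of a weak node of demand $\sqrt M$. If their bands are evenly spread over $M$ bands, the weak node has no block, although the spectrum is almost empty.

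In the second, $\alpha=2$ and equal nodes form an $n\times n$ grid with a fixed spacing. If they share a band, the interference grows as $\log n$. No fixed separation makes it negligible.

These examples suggest two design principles.

- *Keep powerful nodes compact.* Allocate them first and low in the spectrum, so that they leave long blocks free.
- *Thin out crowds.* On any one band, admit only a suitably distributed sample of a large population.

For $\alpha\ge3$, an area argument takes care of crowds, and the work lies in keeping the loss small as $\alpha$ grows. Near $\alpha=2$ we must choose the sample explicitly, and a choice cannot be revoked in the middle of a block. We sample according to the charge on a conductor formed by the unfinished nodes. Removing part of a conductor held at fixed potential only increases the charge on the rest. This is what keeps earlier choices justified.

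## 4. MONOLITH

### 4.1 Merging Nodes into Stations

We first merge nearly identical nodes into *stations*. A station has a position, radius and demand, and we use the notation of Definition 3 for it. The symbol $\Lambda$ remains the load of the original nodes. Station $i$ *receives* $a_j(p_i)$ from another station $j$ on each band they share. A contiguous allocation of stations is *safe* if each station receives at most $1/4$ in total on each of its bands.

**Lemma 1.** *Stations with the following properties can be formed in polynomial time.*

- *(S1) $\sum_jV_ja_j(q)\le27\Lambda$ for every $q\in\mathbb R^2$.*
- *(S2) A disk of radius $s$ contains $O(\alpha^3(1+s/r)^2)$ stations with radii in $[r,2r)$.*
- *(S3) A safe allocation of the stations gives a successful contiguous allocation of the nodes with the same span.*

All lemmas are proved in the Appendix.

### 4.2 The Equilibrium Sweep

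Let $2\le\alpha\le3$. We use a small constant $\theta$ and a large constant $\lambda$, chosen in that order.

Enlarge each station radius $r$ to the least power of 8 that is at least $\lambda r$. A station of new radius $8^k$ has *class* $k$ and *mass* $m_k=8^{k\alpha}$. By (S2), greedy coloring splits the stations into $O(1)$ parts, within each of which stations of class $k$ are at least $8^k$ apart. The parts get consecutive ranges of spectrum, so we consider one part. From here on, $r_j,D_j,a_j$ refer to the new radii. The bound in (S1) is still $O(\Lambda)$.

**Charge.** Embed the plane in $\mathbb R^4$, and write $U^\mu(x)=\int|x-y|^{-\alpha}d\mu(y)$ for a measure $\mu\ge0$. Let $E$ be the set of unfinished stations, each of which is either *waiting* or *running*. Let $\Omega_E\subset\mathbb R^4$ be the union of the closed balls $B(p_j,r_j)$, $j\in E$. Let $\nu_E$ be its equilibrium measure, normalized to potential 1. The Appendix states the classical facts we use. For stations $P$ with cutoffs $R=(R_j)_{j\in P}$, define
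$$\varphi_{P,R}(x)=\max\{a_j(x):j\in P,\ D_j(x)\le R_j\},\qquad \Phi_E(P,R)=\int\varphi_{P,R}\,d\nu_E .$$
Empty maxima are zero.

**Readiness.** A station $i\in E$ of class $k$ is *ready* if
$$\sum_{k'>k}\ \max\{a_j(p_i):j\in E\text{ of class }k'\}\le\tfrac12 .$$
It then stays ready until it finishes. Only ready stations are started.

**Gaps.** Translate all stations into one dyadic square. Order them by a depth-first traversal of the quadtree, so that the stations in any half-open dyadic square are consecutive. In this order, the running stations of class $k$ cut the ready waiting stations of class $k$ into *gaps*. For $j$ in a gap, let $R_j$ be the distance to the nearest running station of its class, or $\infty$ if there is none.

---

**Algorithm 1: Equilibrium Sweep.** For bands $t=0,1,\dots$, until $E$ is empty:

1. While a gap $G$ of some class $k$ has $\Phi_E(G,R)>\theta m_k$, start a station $l\in G$ for which both $\Phi_E(G_{\le l},R)$ and $\Phi_E(G_{\ge l},R)$ are at least $\theta m_k/2$. Then update the gaps and cutoffs.
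2. Give band $t$ to all running stations. Remove from $E$ those whose demand is now met.

---

To find $l$, credit each $x$ to a station attaining $\varphi_{G,R}(x)$ and take a weighted median.

**Theorem 1.** *For $2\le\alpha\le3$, Algorithm 1 yields a successful contiguous allocation of span $O(\Lambda)$. It uses the demands only to detect completions.*

**PROOF.** The interference on each band is bounded from both sides, by constants independent of $\lambda$.

**Lemma 2.** *For each fixed $\theta>0$, we always have $\sum_{j\text{ running}}a_j(p)\le C_\theta$ for every $p\in\mathbb R^2$.*

**Lemma 3.** *If $\theta$ is a small enough constant, then after Step 1 every $i\in E$ has $\sum_{j\text{ running}}a_j(p_i)\ge c$.*

Sum Lemma 3 over the bands on which $i$ is unfinished. Their number is at most $c^{-1}\sum_jV_ja_j(p_i)=O(\Lambda)$, which bounds the span.

The distance between two running stations is at least the larger radius. Within a class this follows from the choice of parts, and across classes from readiness. So by Lemma 2, with the original station radii each running station receives at most $C_\theta\lambda^{-\alpha}$. This is at most $1/4$ for large $\lambda$, and (S3) applies. $\square$

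### 4.3 Boxed First-Fit

Let $\alpha\ge3$, and return to the stations of Lemma 1. Set
$$\delta=10^{-3},\qquad \Gamma=C_0\alpha^4,\qquad \gamma=\log\Gamma,\qquad b=\lceil\sqrt\gamma\,\rceil,$$
where $C_0$ is a large constant. A station is *wide* if its demand exceeds $\Lambda/(b\gamma)^4$. We group the other stations by demand and by location.

**Tiers.** A station has *tier* $h\ge0$ if $b^{h-1}<V_j\le b^h$. Put $y_h=2b^h$. We consider only tiers with $b^{h-1}<\Lambda/(b\gamma)^4$, so
$$\Lambda/y_h\ge b^3\gamma^4/2. \tag{2}$$

**Batches.** A station has *level* $n$ if $\Gamma^n\le r_j<\Gamma^{n+1}$. A *batch* consists of the level-$n$ stations in one square of a grid of side $\Gamma^{n+2}$. By (S2), batch sizes are at most $N=\lceil C\alpha^3\Gamma^4\rceil$. Split the batches into 12 parts according to $n\bmod3$ and the parities of the two grid coordinates. Each part gets its own spectrum, and we consider one part.

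**Boxes.** A *box of width $y$* is a contiguous allocation of some stations within $y$ bands. On every band, each of them must receive at most $2\delta$ from the stations in the box that have equal or larger radius.

**Lemma 4.** *The following packings can be found in polynomial time.*

*(a) Any stations with demands in $(y/2,y]$, where $y$ is an integer, fit in $O(\Lambda/y)$ boxes of width $y$.*

*(b) The tier-$h$ stations of a batch fit in at most $n_h=\min\{N,\lceil C\Lambda/y_h\rceil\}$ boxes of width $y_h$.*

Part (b) handles demands that vary by a factor $b$ at no more than constant loss. This is the source of the $\log\log\alpha$ in our bound.

---

**Algorithm 2: Boxed First-Fit.**

1. Group the wide stations by rounding demands up to powers of two. Box each group and give every such box its own spectrum.
2. In each part, process the batches by decreasing level. Call a band *clean* for a batch if the higher-level users $k$ of that band have $\sum_ka_k(p_i)\le\delta$ at every station $i$ of the batch.
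3. Take the boxes of the batch by increasing tier. Put each on the lowest interval of clean bands that avoids the batch's earlier boxes.

---

**Theorem 2.** *For $\alpha\ge3$, Algorithm 2 yields in polynomial time a successful contiguous allocation of span $O(\kappa(\alpha)\Lambda)$.*

**PROOF.** Put $o_h=\sum_{h'<h}4n_{h'}y_{h'}$. For an integer $t\ge0$, call a batch *$t$-late* if, for some $h$, one of its tier-$h$ boxes is not contained in $[0,t+o_{h+1})$.

**Lemma 5.** *The allocation is safe.*

**Lemma 6.** *Each batch is $t$-late for only $O((b+\log_bN)\Lambda)$ values of $t$.*

Every $o_h$ is $O(\Lambda\log_bN)$. Indeed, the tiers with $Ny_h\le\Lambda$ contribute a geometric sum that is $O(\Lambda)$. There are $O(\log_bN)$ other tiers, each contributing $O(\Lambda)$. So by Lemma 6 every batch ends within $O((b+\log_bN)\Lambda)=O(\kappa(\alpha)\Lambda)$ bands.

Demands are at most $27\Lambda$, so there are $O(\log\gamma)$ wide groups. By Lemma 4(a) they use $O(\Lambda\log\gamma)=O(\kappa(\alpha)\Lambda)$ bands.

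Success follows from Lemma 5 and (S3). Step 3 only needs to try starting at 0 or just after an earlier block or box, so it takes polynomial time. $\square$

### 4.4 Putting the Pieces Together

Monolith forms stations, runs Algorithm 1 if $\alpha\le3$ and Algorithm 2 otherwise, and divides each station's block among its nodes.

We claim no running time for Algorithm 1, which uses exact equilibrium measures. For fixed $\alpha\in(2,3)$ one can run Algorithm 2 instead. Its analysis uses $\alpha\ge3$ only to bound $\alpha$-th powers by cubes in convergent planar sums. If the exponent $\alpha$ is kept, those sums still converge, and the bounds of Lemma 10 below become $C_\alpha\varepsilon$ and $C_\alpha\varepsilon^{\alpha-2}$. With $\delta$, $\Gamma$ and the other constants depending on $\alpha$, the same proof gives span $O_\alpha(\Lambda)$ in polynomial time.

## 5. PERFORMANCE BOUNDS

We now show that no contiguous allocation has a better dependence on $\alpha$.

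**Theorem 3.** *In the model of Section 2, $c\,\kappa(\alpha)\le\pi(\alpha)\le C\,\kappa(\alpha)$ for all $\alpha\ge2$.*

**PROOF.** The upper bound follows from (1) and Theorems 1 and 2. The lower bound uses the following construction.

**Lemma 7.** *Let $L\ge2$ be an integer, $W=L^L$, and $\alpha\ge W^5$. Some instance has $M^*\le4W$ and $M^c>(L-1)W$.*

For $\alpha\ge2^{10}$, take the largest $L$ with $L^{5L}\le\alpha$. It is $\Theta(\kappa(\alpha))$. For smaller $\alpha$, use $\pi(\alpha)\ge1$. $\square$

The guarantee can also be stated for a fixed amount of spectrum, in the form of [1, Theorem 2].

**Corollary 1.** *In the same model, if a demand vector $\mathbf V$ is achievable in $M$ bands, then $\lfloor\mathbf V/(C\kappa(\alpha))\rfloor$ is achievable in $M$ bands with one block per node.*

**PROOF.** Drop the nodes whose reduced demand is zero. By (1), the remaining load is at most $10M/(C\kappa(\alpha))$. Apply Theorem 1 or 2, with $C$ large enough. $\square$

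## 6. RELATED WORK

The closest work falls into three groups.

First, SINR allocation with linear powers has been studied without contiguity. Besides Optimus [1], Fanghänel, Kesselheim and Vöcking [2] introduced the analogue of $\Lambda$ for links. Tonoyan [3] showed that it determines the schedule length up to a constant in Euclidean fading metrics. His decreasing-length greedy rule and the standard area argument underlie Lemmas 4(a) and 10(a). The sector argument in Lemma 1 follows [1, 4]. Ganesan [5] recently showed that maximal schedules under planar cumulative interference can be worse than optimal by a factor linear in the network size. Simply admitting every node that fits is therefore not enough.

Second, contiguous allocation has been studied under pairwise conflicts. Examples are variable-width channels [6], dynamic storage allocation [7], and interval coloring of chordal graphs [8]. These results do not control cumulative interference. We take the idea of boxing small requests from Buchsbaum et al. [9]. The phases in Lemma 7 adapt Robson's fragmentation adversary [10], with its possible choices laid out in the plane.

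Third, we use two classical tools: Riesz potential theory [11] and the low-crossing orders of Chazelle and Welzl [12]. Charging a station's waiting time to running stations, as in Theorem 1, is the usual list-scheduling argument [13]. We are not aware of an earlier use of equilibrium measures to maintain a non-preemptive schedule.

## 7. CONCLUSION AND FUTURE WORK

In the planar model of Optimus, contiguity costs a constant for every fixed $\alpha\ge2$, and that constant grows as $\Theta(\log\alpha/\log\log\alpha)$. We leave open a polynomial-time implementation at $\alpha=2$, the true constants at physical exponents, and the price under measured, non-geometric propagation.

## APPENDIX

### Proof of Lemma 1

Round each radius up to a power of $1+1/\alpha$. For each rounded radius $r$, take a grid of side $r/(4\alpha)$ and merge the nodes of that radius in each square. The resulting station has radius $r$, the position of one member, and the sum of the demands. Every member is within $r/(2\alpha)$ of it. There are $O(\alpha)$ rounded radii in $[r,2r)$, which gives (S2).

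For (S1), divide the plane into six $60^\circ$ sectors at $q$. If $u$ is the node nearest to $q$ in a sector, every node $v$ of that sector has $|p_v-p_u|\le|p_v-q|$. Hence $\sum_vV_va_v(q)\le6\Lambda$. A member $v$ of station $j$ satisfies
$$a_j(q)\le\big(1+\tfrac1\alpha\big)^\alpha\big(1+\tfrac1{2\alpha}\big)^\alpha a_v(q)\le e^{3/2}a_v(q),$$
and $6e^{3/2}<27$.

For (S3), place the members of each station consecutively in its block. Safety puts two stations $i,j$ on a common band at a distance $d>\max\{r_i,r_j\}$. Their members are at least $(1-1/\alpha)d$ apart. So a member of $j$ contributes at most $(1-1/\alpha)^{-\alpha}a_j(p_i)\le4a_j(p_i)$ at a member of $i$. $\square$

### Tools for Lemmas 2 and 3

For $2\le\alpha\le3$, the kernel $|x|^{-\alpha}$ on $\mathbb R^4$ is the Riesz kernel of order $4-\alpha\in[1,2]$. We use three facts from [11, Chapters I, II and IV]. Here $\Omega$ is a finite union of closed balls, and all measures have finite energy $\int U^\mu d\mu$. The abbreviation "q.e." means outside a set of capacity zero, which is null for all such measures.

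- **(P1) Equilibrium.** There is a unique measure $\nu$ on $\Omega$ with $U^\nu=1$ q.e. on $\Omega$. It has $U^\nu\le1$ everywhere.
- **(P2) Domination.** If $U^\mu\le U^\nu$ holds $\mu$-almost everywhere, it holds everywhere.
- **(P3) Balayage.** For each $\mu$ there is a measure $\mu'$ on $\Omega$, of no greater total mass, with $U^{\mu'}=U^\mu$ q.e. on $\Omega$.

For $j$ of class $k$, let $\mu_j$ be the uniform measure of mass $m_k$ on $B(p_j,r_j)$, and let $g_j=U^{\mu_j}$. Scaling gives $c_1a_j\le g_j\le c_2a_j$ for absolute constants $c_1,c_2$. By (P1) and Fubini's theorem,
$$\int g_j\,d\nu_E=m_k\qquad(j\in E). \tag{3}$$

**Lemma 8.** *(a) If $P\subseteq E\subseteq E'$ and the cutoffs $R$ are finite and positive, then $\Phi_E(P,CR)\ge c\,\Phi_{E'}(P,R)$.*

*(b) Let $l,u\in E$ have class $k$, with $|p_l-p_u|\le R$ and $\Phi_E(l,R)\ge\varepsilon m_k>0$. Then $\Phi_E(u,AR)\ge c\varepsilon m_k$, where $A$ depends only on $\varepsilon$.*

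PROOF. (a) Let $\tau_j=(c_1/2)(r_j/R_j)^\alpha$ and $\psi=\max_{j\in P}(g_j-\tau_j)^+$. Then
$$(c_1/2)\,\varphi_{P,R}\le\psi\le c_2\,\varphi_{P,CR}.$$
Write $\nu_{E'}=\nu_0+\sum_{j\in P}\nu_j$, where $\nu_0$ is carried by $\{\psi=0\}$ and $\nu_j$ by $\{\psi=g_j-\tau_j\}$. Apply (P3) to each piece, with $\Omega=\Omega_E$. The new pieces sum to $\nu_E$ by the uniqueness in (P1).

Since $\mu_j$ is carried by $\Omega_E$, Fubini's theorem gives $\int g_j\,d\nu_j'=\int g_j\,d\nu_j$. The masses have not increased, so
$$\int\psi\,d\nu_E\ge\sum_j\int(g_j-\tau_j)\,d\nu_j'\ge\sum_j\int(g_j-\tau_j)\,d\nu_j=\int\psi\,d\nu_{E'}.$$

(b) The hypothesis forces $R\ge8^k$. Let $A\ge4$. Where $D_u>AR$, we have $D_l>R$ and $g_u\le(1+\frac1{A-1})^3g_l$. By (3), the integral of $g_u$ over that region is at most $(1+\frac1{A-1})^3(1-c_1\varepsilon)m_k$. For large $A$ this is at most $(1-c_1\varepsilon/2)m_k$. Applying (3) to $u$ gives $\Phi_E(u,AR)\ge c_1\varepsilon m_k/(2c_2)$. $\square$

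Let $w_k(x)$ be the maximum of $a_j(x)$ over the ready stations of class $k$, including the running ones.

**Lemma 9.** *We have $\sum_kw_k\le6$ on $\mathbb R^4$, and $\sum_kw_k\ge1/20$ on $\Omega_E$.*

PROOF. For the upper bound, pick a maximizer in each class, and let $i$ be the one with least $D_i(x)$. A maximizer $j$ of larger class has $D_j(p_i)\le2D_j(x)$, so $a_j(x)\le8a_j(p_i)$. Since $i$ is ready, these contribute at most 4. The remaining maximizers have $a_j(x)\le(r_j/r_i)^\alpha$ and contribute at most 2.

For the lower bound, let $j_k$ maximize $a_j(x)$ over all class-$k$ stations of $E$, and put $v_k=a_{j_k}(x)$. Some $v_k$ equals 1. Let $k^*$ be the largest class with $\sum_{k\ge k^*}v_k>1/16$. Call $k\ge k^*$ *visible* if $D_{j_k}(x)\le D_{j_{k'}}(x)/2$ for all $k'>k$.

If $k$ is visible, every $j\in E$ of larger class has $D_j(p_{j_k})\ge D_j(x)/2$. The sum in the readiness test of $j_k$ is then at most $8\sum_{k'>k}v_{k'}\le1/2$, so $j_k$ is ready.

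If $k$ is not visible, then $v_k\le(2\cdot8^{k-k'})^\alpha v_{k'}\le4\cdot64^{k-k'}v_{k'}$ for some $k'>k$. Such classes carry at most $4/63$ of $\sum_{k\ge k^*}v_k$. The visible classes therefore contribute at least $59/(63\cdot16)>1/20$. $\square$

### Proof of Lemma 2

Constants in this proof may depend on $\theta$. We first show that if a dyadic square $Q$ with center $z$ and side $T$ contains $n$ running stations of class $k$, then
$$(n-1)\,m_k\le C\int_{B(z,CT)}w_k\,d\nu_E. \tag{4}$$
Assume $n\ge2$. In Steps 1–3, all stations have class $k$.

**Step 1: Two types of pairs.** Let $i<j$ be consecutive running stations in $Q$. Let $Q_{ij}\subseteq Q$ be the smallest dyadic square containing both, and $T'$ its side. It contains all stations between $i$ and $j$ in the order.

Let $l$ be the most recently started station with $i\le l\le j$. It may have finished since. By symmetry assume $l\ne i$. Let $E'$ and $R'$ be the unfinished set and the cutoffs just before $l$ started. At that moment $i$ was running, and so was $j$ unless $l=j$.

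Let $P$ consist of the members of $l$'s gap that preceded $l$. They lie strictly between $i$ and $l$. By the choice of $l$, they are still waiting and ready. The start rule gives $\Phi_{E'}(P\cup\{l\},R')\ge\theta m_k/2$, and all these cutoffs are at most $2T'$.

For $u\in P$, put $\rho_u=\min\{|p_u-p_i|,|p_u-p_j|\}$. If $\rho_u<D_u(x)\le R'_u$, then $l=j$ and $\rho_u=|p_u-p_l|$, so $D_l(x)\le2D_u(x)\le4T'$. Hence
$$\varphi_{P\cup\{l\},R'}\le\varphi_{P,\rho}+8\varphi_{l,4T'}.$$
So the pair has at least one of two types:

- Type I: $\Phi_{E'}(P,\rho)\ge\theta m_k/4$.
- Type II: $\Phi_{E'}(l,4T')\ge\theta m_k/32$.

**Step 2: Certificates.** A *certificate* is a set $P$ of currently ready stations, with cutoffs $R$ and dyadic squares $Y_u\subseteq Q$, such that
$$\Phi_E(P,R)\ge cm_k,\qquad p_u\in Y_u,\qquad R_u\le C\operatorname{side}(Y_u)\quad(u\in P).$$
We find at least $(n-1)/2$ certificates such that squares belonging to different certificates are disjoint.

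Suppose at least half the pairs have Type I. For each of them take $(P,C\rho)$, which has enough weight by Lemma 8(a). Let $Y_u$ be the largest dyadic square containing $p_u$ but neither $p_i$ nor $p_j$. Its parent contains one of them, so $\rho_u\le3\operatorname{side}(Y_u)$. All stations in $Y_u$ lie strictly between $i$ and $j$. So squares from different pairs cannot be nested, and hence are disjoint.

Otherwise at least half the pairs have Type II. Mark every dyadic subsquare of $Q$ that contains $Q_{ij}$ for some Type II pair. Let $\mathcal Y$ consist of the unmarked children of marked squares that contain a running station. These squares are disjoint and cover the running stations of $Q$. Each is an interval of the order, and none contains both members of a Type II pair. So $|\mathcal Y|$ exceeds the number of Type II pairs.

For $Y\in\mathcal Y$ of side $s$, choose a running station $u$ in $Y$. The parent of $Y$ contains $Q_{ij}$ for some Type II pair. The corresponding $l$ and $E'$ satisfy $\Phi_{E'}(l,8s)\ge\theta m_k/32$ and $|p_l-p_u|\le8s$. Apply Lemma 8(b) in $E'$, and then Lemma 8(a). This gives $\Phi_E(u,Cs)\ge cm_k$, so $\{u\}$ with $Y_u=Y$ is a certificate.

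**Step 3: Bounded overlap.** Fix $x$. For every certificate with $\varphi_{P,R}(x)>0$, choose a station $u$ attaining the maximum. If $s\le D_u(x)<2s$, then $Y_u$ has side at least $s/C$ and comes within $2s$ of $x$. Only $O(1)$ disjoint squares can do this. Summing over powers of two $s$, the functions $\varphi_{P,R}$ add up to at most $Cw_k(x)$. They vanish outside $B(z,CT)$, so integration gives (4).

**Step 4: Summation.** Let $n_k(T)$ count the running stations of class $k$ with $D_j(p)\le T$. For $T$ a power of two, they lie in at most nine dyadic squares of side $T$. By (4),
$$m_kn_k(T)\le9m_k\mathbf 1[n_k(T)>0]+C\int_{B(p,CT)}w_k\,d\nu_E.$$
Multiply by $T^{-\alpha}$ and sum over $T$ and $k$. Lemma 9 and (P1) give
$$\sum_{j\text{ running}}a_j(p)\le C\sum_kw_k(p)+C\sum_TT^{-\alpha}\nu_E(B(p,CT))\le C+CU^{\nu_E}(p)\le C.\qquad\square$$

### Proof of Lemma 3

Constants here do not depend on $\theta\le1$. Put $p=p_i$ and $F=\sum_{j\text{ running}}a_j(p)$, and define $n_k(T)$ as in Step 4 above. Let
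$$\omega(d)=\sum_k\max\Big\{\frac{m_k}{(d+D_j(p))^\alpha}:j\text{ ready of class }k\Big\}.$$
This function is continuous, tends to 0, and has $\omega(0)\ge1/20$ by Lemma 9. Choose $d>0$ with $\omega(d)=1/320$. Put $\Delta(x)=d+|x-p|$ and $H=\int\Delta^{-\alpha}d\nu_E$.

**Step 1: $H\ge c$.** Let $\mu$ be the sum of the measures $\mu_j$ over one maximizer per class in $\omega(d)$. Lemma 9 gives $U^\mu\le6c_2$. By (P1) and (P2), $U^\mu\le6c_2U^{\nu_E}$ everywhere.

Integrate this against the uniform probability measure on $B(p,d)$, whose potential is within constant factors of $\Delta^{-\alpha}$. We obtain $CH\ge\int\Delta^{-\alpha}d\mu\ge\omega(d)/8$, because $\Delta\le d+2D_j(p)$ on $B(p_j,r_j)$.

**Step 2: Localization.** Define $\tilde w_k(x)$ like $w_k(x)$, but using only stations with $D_j(x)\le\Delta(x)$. An omitted station has
$$d+D_j(p)\le\Delta(x)+D_j(x)<2D_j(x).$$
So the omission lowers $\sum_kw_k$ by at most $8\omega(d)=1/40$. By Lemma 9,
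$$\sum_k\tilde w_k\ge1/40\quad\text{on }\Omega_E. \tag{5}$$

**Step 3: Using the stopping rule.** Let $T$ be a power of two with $\Delta(x)\le T$, and let $j$ attain $\tilde w_k(x)$. Then $D_j(p)\le2T$. If $j$ is waiting and $D_j(x)\le R_j$, then $a_j(x)\le\varphi_{G,R}(x)$ for its gap $G$. Otherwise some running $l$ of class $k$, possibly $j$ itself, has $D_l(x)\le2D_j(x)$. In that case $a_j(x)\le8a_l(x)$ and $D_l(p)\le3T$.

The planar disk of radius $2T$ about $p$ meets at most 25 dyadic squares of side $T$, all lying within $4T$ of $p$. So at most $25+n_k(4T)$ gaps occur above. Each has weight at most $\theta m_k$, because Step 1 of the algorithm has stopped. By (3), each $a_l$ has integral at most $m_k/c_1$. Hence
$$\int_{\Delta\le T}\tilde w_k\,d\nu_E\le Cm_k\big(n_k(4T)+\theta\big).$$
The left side vanishes unless $3T\ge d+D_j(p)$ for some ready $j$ of class $k$. Multiply by $T^{-\alpha}$, and sum over those $T$ and over $k$. With (5), this gives
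$$H/40\le CF+C\theta\,\omega(d).$$
Since $H\ge c$, a small enough $\theta$ forces $F\ge c$. $\square$

### Proof of Lemma 4

For $s$ a power of two, a *cell of scale $s$* is a grid square of side $s$, together with those stations to be packed that lie in it and have radii in $[s,2s)$. A *chain* $g$ is a set of stations of one cell with total demand at most $y$, laid out consecutively. Put $\hat a_g=\max_{j\in g}a_j$.

**Claim.** *If disjoint chains satisfy $\sum_g\hat a_g(q)\le B$ for all $q\in\mathbb R^2$, where $B\ge1$, then they fit in $O(B)$ boxes of width $y$.*

Split the cells into $O(1)$ groups so that cells of equal scale $s$ in a group are at least $As$ apart, for a large constant $A$. Treat each group separately, by decreasing scale. Put a chain with square $X$ into the first box whose chains $g'$ satisfy $\sum_{g'}\max_X\hat a_{g'}\le\delta$.

A box gets at most one chain per cell. A station receives at most $\delta$ from earlier chains. A later chain containing an equal or larger radius has the same scale. Such chains contribute at most $\sum(2s/\text{distance})^3\le\delta$ when $A$ is large. So the boxes are valid.

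To count them, let $Z$ be the $O(1)$ points of a grid of spacing $s/2$ that lie within $2s$ of $X$. Every station with $r_j\ge s$ has $\max_Xa_j\le\max_Za_j$. Indeed, if $p_j$ is within $s$ of $X$, then it is within $s$ of a point of $Z$. Otherwise some point of $Z$ is closer to $p_j$ than $X$ is. So the earlier chains have $\sum_{g'}\max_X\hat a_{g'}\le|Z|B$, and at most $|Z|B/\delta$ boxes are rejected. This proves the claim.

For (a), use one-station chains. By (S1) we may take $B=54\Lambda/y$.

For (b), put $y=y_h$. The $n$ stations of a cell all have $a_j=1$ at its center, so (S1) gives $n=O(b\Lambda/y)$.

By [12], any $n$ points of $\mathbb R^4$ can be ordered in polynomial time so that every half-space separates $O(n^{3/4})$ consecutive pairs. Apply this to the points $(p_j,|p_j|^2,r_j^2)$ of the cell. For $0<\tau\le1$, the condition $a_j(q)\ge\tau$ reads $|q-p_j|^2\le\tau^{-2/\alpha}r_j^2$, which defines a half-space. Integrating over $\tau$ shows that the total variation of $a_j(q)$ along the order is $O(n^{3/4})\max_ja_j(q)$.

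Demands are at most $y/2$. So we can cut the order into chains of total demand in $(y/2,y]$, except that the last may be lighter. For every chain but the last,
$$\hat a_g(q)\le\frac2y\sum_{j\in g}V_ja_j(q)+\Big(\max_{j\in g}a_j(q)-\min_{j\in g}a_j(q)\Big).$$
The bracketed terms and the last chain together contribute $O(n^{3/4})\max_ja_j(q)$.

Over the cells of one scale, these maxima sum to $O(1)$, by comparison with a planar sum of inverse cubes. A batch has $O(\gamma)$ scales. By (S1) and (2),
$$\sum_g\hat a_g(q)=O\big(\Lambda/y+\gamma(b\Lambda/y)^{3/4}\big)=O(\Lambda/y).$$
Apply the claim. At most $N$ of the boxes are nonempty. $\square$

### Proof of Lemma 5

We need two geometric sums.

**Lemma 10.** *Let $\alpha\ge3$ and $0<\varepsilon<1$.*

*(a) If each station on a band receives at most $\varepsilon$ from those of equal or larger radius, then each receives at most $51\varepsilon$ in total.*

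*(b) For every $q\in\mathbb R^2$ and $\ell>0$,*
$$\sum_{j:\ r_j\le\varepsilon\ell}\Big(\frac{r_j}{\max\{\ell,|p_j-q|\}}\Big)^3\le C\alpha^3\varepsilon .$$

PROOF. (a) Put $\rho_j=\varepsilon^{-1/\alpha}r_j$. Any two stations $i,j$ on the band are at distance at least $\max\{\rho_i,\rho_j\}$, so the disks of radii $\rho_j/2$ have disjoint interiors.

Fix $i$ and an integer $s\ge0$. Consider the smaller stations whose distance from $i$ is in $[2^s\rho_i,2^{s+1}\rho_i)$. Comparing areas gives $\sum\rho_j^2\le25\cdot4^s\rho_i^2$. These stations contribute at most $\varepsilon\sum(\rho_j/(2^s\rho_i))^3\le25\varepsilon2^{-s}$. Sum over $s$.

(b) By (S2), there are $O(\alpha^3(2^s\ell/r)^2)$ stations with radius in $[r,2r)$ within $2^s\ell$ of $q$. Summing over distance shells, this range of radii contributes $O(\alpha^3r/\ell)$. Sum over the powers of two $r\le\varepsilon\ell$. $\square$

Now fix a band and a level-$n$ station using it. The station receives at most $\delta$ from higher levels, because the band is clean. It receives at most $2\delta$ from stations of equal or larger radius in its box, and nothing from the other boxes of its batch.

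Other level-$n$ batches in its part are at least $\Gamma^{n+2}$ away. By Lemma 10(b) they contribute at most $C\alpha^3/\Gamma\le\delta$. So the station receives at most $4\delta$ from stations of equal or larger radius. The same bound holds for wide stations. By Lemma 10(a), the total is at most $204\delta<1/4$. $\square$

### Proof of Lemma 6

Here $i,j,k$ all denote stations of one part. Divide the window $[t+o_h,t+o_{h+1})$ into $4n_h$ slots of width $y_h$. Let $f_{k,h}(t)$ be the fraction of these slots met by the block of $k$. Writing $h(k)$ for the tier of $k$, put
$$s_k(t)=\max_{h\le h(k)}f_{k,h}(t).$$

**Step 1: The weights are small on average.** We show that
$$\sum_{t\ge0}s_k(t)=O\big((b+\log_bN)V_k\big). \tag{6}$$
The windows with $o_{h+1}\le V_k$ all lie in $[t,t+V_k)$. That interval meets the block of $k$ for at most $2V_k$ values of $t$.

Since $o_{h+1}\le8Ny_h$, every other tier $h\le h(k)$ has $V_k/(8N)<y_h\le2bV_k$. There are $O(\log_bN)$ such tiers, and their widths sum to at most $4bV_k$. Each has $\sum_tf_{k,h}(t)\le V_k+y_h$. This proves (6).

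**Step 2: Lateness has a cause.** Fix $t$, and call a station *late* if its batch is $t$-late. Put $z_k=s_k(t)+\mathbf 1[k\text{ late}]$. We claim that every late $j$ satisfies
$$\sum_{k\text{ of higher level than }j}z_k\,a_k(p_j)>\delta/6. \tag{7}$$

Take the least tier $h$ that makes the batch of $j$ late. Some tier-$h$ box was rejected from every slot of window $h$. The batch's boxes of lower tier lie below this window, and its earlier boxes of tier $h$ meet fewer than $2n_h$ slots. So at least half the slots contain a band that is not clean.

If the batch has level $n$, its diameter is at most $2\Gamma^{n+2}$. Higher-level radii in its part are at least $\Gamma^{n+3}$. So each higher-level $a_k$ varies over the batch by a factor at most $(1+2/\Gamma)^\alpha<3$. The higher-level users of an unclean band therefore contribute more than $\delta/3$ at $p_j$.

Averaging over the slots gives $\sum_kf_{k,h}(t)a_k(p_j)>\delta/6$, summed over higher levels. If $h(k)\ge h$, then $f_{k,h}\le s_k$. If $h(k)<h$, then $f_{k,h}=0$ unless $k$ is late. Thus $f_{k,h}\le z_k$, and (7) follows.

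**Step 3: Lateness does not amplify.** Fix a point $p$. Call $k$ *local to* $j$ if $k$ has higher level and $a_k(p_j)>3a_k(p)$. We claim that for every $k$,
$$\sum_{j:\ k\text{ local to }j}a_j(p)\,a_k(p_j)\le\frac{\delta}{24}\,a_k(p). \tag{8}$$

For such a $j$, put $u=|p-p_j|$ and $v=D_k(p_j)$. Then $u+v\ge D_k(p)>3^{1/\alpha}v$, so $u>r_k/\alpha$. Also $r_j\le r_k/\Gamma$, so $2r_j<\min\{u,v\}$. Therefore
$$\frac{a_j(p)a_k(p_j)}{a_k(p)}\le\Big(\frac{r_j(u+v)}{uv}\Big)^\alpha\le\Big(\frac{2r_j}{u}\Big)^3+\Big(\frac{2r_j}{v}\Big)^3 .$$
Apply Lemma 10(b) at $q=p$ and at $q=p_k$, with $\ell=r_k/\alpha$ and $\varepsilon=\alpha/\Gamma$. The right side sums to $O(\alpha^4/\Gamma)$, which is at most $\delta/24$ for large $C_0$.

**Step 4: Conclusion.** Let $i$ be late, $p=p_i$, and $B=\sum_ks_k(t)a_k(p)$. Suppose that $B<\delta/72$. Let $A_n$ be the sum of $a_j(p)$ over late stations of level at least $n$. We show by downward induction that $A_n\le B$. This is trivial above the top level.

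If $A_{n+1}\le B$, then $\sum z_ka_k(p)\le2B$ over the levels above $n$. Let $j$ be late, of level at least $n$. The stations not local to $j$ contribute at most $6B<\delta/12$ to (7), so the local ones contribute more than $\delta/12$. Multiply by $a_j(p)$, sum over $j$, and use (8):
$$\frac\delta{12}A_n\le\frac\delta{24}\cdot2B.$$
This completes the induction. But $i$ alone contributes $a_i(p)=1>B$, a contradiction.

Thus $\sum_ks_k(t)a_k(p_i)\ge\delta/72$ whenever the batch of $i$ is $t$-late. Summing over $t$ and applying (6) and (S1) proves the lemma. $\square$

### Proof of Lemma 7

**The nodes.** There are $L$ phases. Phase $m=0,\dots,L-1$ has $W/L^{m+1}$ rounds, so there are fewer than $W$ rounds in all. A *family* in a round of phase $m$ consists of $W/L^m$ nodes of demand $2L^m$. The first round has one family. Every node outside the last round has its own family of children in the next round. There are at most $W^W$ nodes.

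Call two nodes *related* if they belong to the same family or one is an ancestor of the other. Each family has total demand $2W$, and so does each path from the first round to the last.

**The placement.** Put $\varepsilon=W^{-2}$. Every family has a center $z$ and a radius $\rho$, arbitrary for the first family. Give its members equally spaced unit vectors $u_v$, and set
$$p_v=z+\tfrac14\rho u_v,\qquad r_v=\rho.$$
The children of $v$ get center $z_v=p_v+(1-\varepsilon)\rho u_v$ and radius $\varepsilon\rho/4$.

By induction, a family and all its descendants lie within $2\rho$ of its center. So the descendants of $v$ lie within $\varepsilon\rho/2$ of $z_v$, and within $(1-\varepsilon/2)\rho$ of $p_v$. Members of a family are within $\rho/2$ of each other. Related nodes therefore cannot share a band.

Distinct members $v,w$ of a family have $|u_v-u_w|\ge4/W$. Hence
$$\frac{|z_v-p_w|^2}{\rho^2}=(1-\varepsilon)^2+\tfrac14\big(\tfrac54-\varepsilon\big)|u_v-u_w|^2\ge(1+\varepsilon)^2,\qquad |z_v-z_w|\ge4\varepsilon\rho .$$
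It follows that unrelated nodes are separated by at least $1+\varepsilon/2$ times the larger of their radii. The total contribution at a node from unrelated nodes is thus at most
$$W^W(1+\varepsilon/2)^{-\alpha}\le\exp(W\ln W-W^3/4)\le1.$$
So an allocation is successful exactly when related nodes get disjoint bands.

**Without contiguity.** Process the rounds in order. Give the members of each family disjoint sets of bands that avoid the bands of their ancestors. This needs at most $4W$ bands, so $M^*\le4W$.

**With contiguity.** Fix a successful contiguous allocation. We choose a path, one node per round, each time from the children of the previous choice. An *$m$-slot* is an aligned interval of $L^m$ bands. Let $X_m$ be the total length of the $m$-slots met by the blocks chosen so far. These quantities never decrease.

Consider a round of phase $m$. If some member of the current family meets a new $(m+1)$-slot, choose it. This raises $X_{m+1}$ by at least $L^{m+1}$.

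Otherwise choose any member. In this case, before the choice, all blocks of the family lie in $(m+1)$-slots that are already met. Each block has length $2L^m$, so it contains a whole $m$-slot. These $W/L^m$ slots are distinct, and no ancestor meets them. So $X_{m+1}\ge X_m+W$ already holds.

If the second case never occurs, the phase raises $X_{m+1}$ by at least $W$, from an initial value of at least $X_m$. In both cases, the value of $X_{m+1}$ at the end of phase $m$ exceeds the value of $X_m$ at its start by at least $W$.

After all phases, $X_L\ge LW$. The allocation therefore meets at least $L$ aligned intervals of length $W$, and its span exceeds $(L-1)W$. $\square$
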